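\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,times,geometry,enumitem,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\setlist[enumerate]{itemsep=0mm,label=(\alph*)}
\allowdisplaybreaks

\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\hgt}{\operatorname{ht}}
\newcommand{\real}{\operatorname{Re}}
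\newcommand{\pfpart}[1]{\par\smallskip\noindent Part #1.\ }

\title{Bai--Pollicott Determinants for Finitely Supported\\ Random Walks on Hyperbolic Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a finitely supported random walk on a non-elementary hyperbolic group, whose steps generate the group as a semigroup. We write its Green function $G$ exactly as a Markovian product of nuclear operators, and prove that the associated Bai--Pollicott determinant is entire. It follows that the Poincar\'e series $\sum_g G(g)^s$ extends meromorphically to the whole complex plane. So does the Ruelle zeta function of the Green metric when the group is torsion-free. For a fixed walk with rational weights, a finite version of the product gives $N$ digits of the asymptotic entropy in time $\exp(O(\sqrt{N\log N}))$. It also gives $N$ digits of the top Lyapunov exponent of a fixed projective Anosov representation with algebraic entries in time polynomial in $N$.
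\end{abstract}

\section{Introduction}
\subsection{Background}

Let $g_1,g_2,\dots$ be independent random elements of a group $\Gamma$ with a common finitely supported law $\mu$, and put $X_n:=g_1\cdots g_n$. Given a representation $\rho:\Gamma\to GL(d,\mathbb{R})$, subadditivity provides the two limits
\begin{equation}\label{eq:limits}
\gamma:=\lim_{n\to\infty}\frac1n\mE[\log\|\rho(X_n)\|],\qquad
h:=-\lim_{n\to\infty}\frac1n\mE[\log\mu^{*n}(X_n)].
\end{equation}
These are the top \emph{Lyapunov exponent} \cite{FK} and the \emph{asymptotic entropy} \cite{Avez}. For a non-elementary discrete group of isometries of real hyperbolic space, in its standard representation, $h/\gamma$ is the Hausdorff dimension of the harmonic measure \cite{Tanaka}. Closed formulas for these numbers are rare.

For products of positive matrices, Bai \cite{Bai} and Pollicott \cite{Pol10} obtained $\gamma$ from a determinant. A positive matrix with eigenvalues $\lambda_1,\dots,\lambda_d$, the first being the largest, maps a complex projective domain strictly inside itself. By the theory of Grothendieck \cite{Groth} and Ruelle \cite{Ruelle}, it defines a nuclear weighted composition operator, with trace
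\begin{equation}\label{eq:classical}
\lambda_1^t\prod_{i\ge2}(1-\lambda_i/\lambda_1)^{-1}.
\end{equation}
The determinant built from these traces is entire, and its truncations converge super-exponentially. Wang and Steinsaltz \cite{WS} supplied the denominator of \eqref{eq:classical} in all dimensions, and treated Markovian products by means of a matrix of transfer operators. They asked what form the method could take for invertible matrices which are not positive.

We take up this question for random walks on hyperbolic groups. The central object is the Green function $G(g):=\sum_{n\ge0}\mu^{*n}(g)$, and there are three difficulties.
\begin{itemize}
\item Some product of the steps is the identity. Hence no projective domain is contracted, and \eqref{eq:classical} is not even defined for all products.
\item The entropy is the rate of decay of $G(X_n)$ \cite{BHM}, but the usual symbolic coding treats $G$ only as a H\"older weight. Zeta functions of H\"older weights continue to a strip beyond the critical line, and need not continue to the whole plane \cite{Pol86}.
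\item The closed paths of that coding do not list the conjugacy classes bijectively; see the discussion in \cite[Section 1.3]{Cantrell}.
\end{itemize}

On a free group the walk has to cross finite barriers, so $G$ is a product of finite matrices. This is the method of Derriennic \cite{Der} and Ledrappier \cite{Led}. A one-ended group has no such barriers. For general hyperbolic groups, Gou\"ezel \cite{Gou17} proved that $h$ is analytic in the weights of $\mu$. Cantrell \cite{Cantrell} asked for the domain of analyticity of series such as $\sum_gG(g)^s$, and for symmetric walks with non-arithmetic length spectrum he continued this series to a neighbourhood of its closed half-plane of convergence. Cantrell and Pollicott \cite{CP} study a two-variable version near the critical line. Continuation to the whole plane is known for the geodesic flow of a closed negatively curved manifold \cite{GLP,DR} and for Hitchin representations \cite{PS}, where the weight comes from a smooth dynamical system.

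On the computational side, Pollicott and Vytnova \cite{PV} bounded the drift of some walks on cocompact Fuchsian groups to a few decimal places, and asked for estimates of the dimension of the harmonic measure. The obstacle they point to is the entropy. Kosenko and Tiozzo \cite{KT} have since proved that these measures are singular.

In this article we show that $G$ is a Markovian product of nuclear operators which are close to rank one. The construction of \cite{WS} can then be carried out in infinite dimension.

\subsection{Basic definitions and structure of the paper}

Throughout, $\Gamma$ is a non-elementary hyperbolic group, and $\mu$ is a finitely supported probability measure whose support generates $\Gamma$ as a semigroup. It need not be symmetric. We fix a finite symmetric generating set $S$ with $\supp\mu\subset S\cup\{e\}$, and write $|g|$ for the word length. The letters $C,c$ denote positive constants and $\theta$ a constant in $(0,1)$; their values may change.

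The representation $\rho$ is always assumed to be \emph{dominated}, which means that its first two singular values satisfy
\[
\sigma_2(\rho(g))\le C\theta^{|g|}\sigma_1(\rho(g)),\qquad g\in\Gamma .
\]
This is the same as being projective Anosov \cite{BPS}. Convex cocompact Kleinian groups and Hitchin representations are examples. We also allow the trivial representation with $d=1$ and $\sigma_2=0$, so the statements about $G$ alone apply to every $\Gamma$.

Let $\|\cdot\|_2$ be the Hilbert--Schmidt norm, let $\lambda_\rho(g)$ be the spectral radius of $\rho(g)$, and put $\lambda_\mu(g):=\lim_nG(g^n)^{1/n}$. Thus $-\log\lambda_\mu(g)$ is the translation length of $g$ in the \emph{Green metric} $-\log(G(x^{-1}y)/G(e))$. Define
\begin{equation}\label{eq:series}
\eta(s,t):=\sum_{g\in\Gamma}G(g)^s\|\rho(g)\|_2^t,\qquad
\zeta(s,t):=\prod_{[g]}\bigl(1-\lambda_\mu(g)^s\lambda_\rho(g)^t\bigr)^{-1}.
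\end{equation}
We consider $\zeta$ only for torsion-free $\Gamma$. The product runs over the conjugacy classes of \emph{primitive} elements, that is, elements which are not proper powers.

There are two main results. Theorem \ref{thm:main} states that \emph{$\eta$ and $\zeta$ extend meromorphically to $\mC^2$, and for every fixed $t$ to all $s\in\mC$}. Theorem \ref{thm:alg} concerns a fixed $\mu$ with rational weights and a fixed $\rho$ with algebraic entries. It states that \emph{$N$ digits of $\gamma$ can be computed in time $N^{O(1)}$, and $N$ digits of $h$ in time $\exp(O(\sqrt{N\log N}))$}. The second bound then holds for the dimension of the harmonic measure of a convex cocompact group with algebraic entries (Corollary \ref{cor:dim}). In comparison, enumerating the products in \eqref{eq:limits} up to a length proportional to $N$ takes exponential time.

Section \ref{sec:prelim} collects the estimates that we use. Section \ref{sec:product} contains the product formula for $G$, which is Theorem \ref{thm:product}. The transfer operators are defined in Section \ref{sec:to}, and their traces and determinants are studied in Section \ref{sec:det}. The algorithm is given in Section \ref{sec:alg}. An exact formula for counting conjugacy classes, needed for $\zeta$, is proved in Section \ref{sec:count}.

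\section{Green Functions and Dominated Representations}\label{sec:prelim}

The purpose of this section is Lemma \ref{lm:ancona}, which lets us handle $G$ and $\rho$ together. Write $d_S(x,y):=|x^{-1}y|$ and
\[
(x|y)_o:=\tfrac12\bigl(d_S(o,x)+d_S(o,y)-d_S(x,y)\bigr).
\]
We often use the identity $(x|y)_o+(o|y)_x=d_S(o,x)$. Fix an integer $\delta\ge1$ such that $(x|y)_o\ge\min\{(x|a)_o,(a|y)_o\}-\delta$ for all points.

\begin{lemma}\label{lm:geom}
\begin{enumerate}
\item If $(x|a)_o\le K$ and $(a|b)_o>K+\delta$, then $(x|b)_o\le K+\delta$.
\item A trajectory from $x$ to $y$ with at most $n$ steps, each of length at most $1$, meets the ball about $o$ of radius $(x|y)_o+\delta\lceil\log_2n\rceil+1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Statement (a) follows from $K\ge\min\{(x|b)_o,(a|b)_o\}-\delta$. For (b), repeated bisection of the trajectory $(x_i)$ gives $(x|y)_o\ge\min_i(x_i|x_{i+1})_o-\delta\lceil\log_2n\rceil$, and $(x_i|x_{i+1})_o\ge d_S(o,x_i)-1$.
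\end{proof}

Put $p_n(x,y):=\mu^{*n}(x^{-1}y)$, and let $P$ be the operator on $\ell^2(\Gamma)$ with kernel $p_1$. Choose $m_0\ge1$ with $e\in\supp\mu^{*m_0}$. This support generates a subgroup of finite index, which is non-amenable. Kesten's theorem \cite{Kesten}, applied to $(P^{m_0})^*P^{m_0}$, gives $\|P^{m_0}\|<1$. Hence
\begin{equation}\label{eq:kesten}
\|P^n\|\le C\theta^n .
\end{equation}
So $G(x,y):=G(x^{-1}y)$ is the kernel of the bounded operator $(I-P)^{-1}$, which we also call $G$, and $G(g)\le C\theta^{|g|}$.

Put $Q(g):=\|\rho(g)\|_2^2$ and $Q(x,y):=Q(x^{-1}y)$. Both $G(g)$ and $Q(g)$ change by a bounded factor when $g$ is multiplied on either side by a generator. We call this the Harnack inequality.

\begin{lemma}\label{lm:ancona}
Let $F$ be $G$ or $Q$. For each $K\ge0$ there are $C$ and $\theta$ with the following properties.
\begin{enumerate}
\item If $(x|y)_o\le K$, then $C^{-1}F(x,y)\le F(x,o)F(o,y)\le CF(x,y)$.
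\item If $(x|o')_o$, $(x'|o')_o$, $(o|y)_{o'}$ and $(o|y')_{o'}$ are at most $K$, and $n:=d_S(o,o')\ge C$, then
\[
\left|\log\frac{F(x,y)F(x',y')}{F(x,y')F(x',y)}\right|\le C\theta^{n}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
By the Harnack inequality, it is enough to have (a) when $o$ lies on a geodesic from $x$ to $y$. For $G$ this is Ancona's inequality \cite{Ancona}. In (b), the four points are approximated by a tree in which a segment of length at least $n-O(1)$ separates $x,x'$ from $y,y'$. For $G$ the conclusion is then the strong Ancona inequality. It holds without symmetry, given \eqref{eq:kesten}, by \cite[Section 4.2 and Theorem 4.10]{Gou15}.

Now let $F=Q$. Suppose $g,g'$ are long and $|gg'|=|g|+|g'|$. By \cite[Lemma 2.5]{BPS}, the top left singular vector of $\rho(g')$ makes an angle bounded below with the hyperplane orthogonal to the top right singular vector of $\rho(g)$. Hence $\|\rho(gg')\|\ge c\|\rho(g)\|\|\rho(g')\|$, which gives (a).

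For (b), Lemma \ref{lm:geom}(a) gives $(x|y)_o\le K+\delta$. So $Q(x,y)$ is comparable to $Q(x,o)Q(o,o')Q(o',y)$. Write $\rho(o^{-1}o')=\sigma_1(\mathbf{x}\mathbf{y}^T+O(\theta^n))$ with unit vectors $\mathbf{x},\mathbf{y}$. It follows that
\[
Q(x,y)=\sigma_1^2\,\|\rho(x^{-1}o)\mathbf{x}\|^2\,\|\rho(o'^{-1}y)^T\mathbf{y}\|^2\,(1+O(\theta^n)).
\]
The same holds for the other three pairs, and the main terms cancel.
\end{proof}

\section{The Green Function as a Markovian Product}\label{sec:product}

In this section we cut the trajectories of the walk along infinite walls, and show that the operator leading from one wall to another is nuclear and almost of rank one.

\begin{defn}
A \emph{coding} is a finite directed graph, with edges labelled by elements of $\Gamma$, such that $|\bar w|\ge c|w|-C$ for every path $w$. Here $|w|$ is the number of edges of $w$, and $\bar w$ is the product of their labels. A \emph{signed} coding also has a sign $\pm1$ on each edge, and $\sgn(w)$ is the product of the signs along $w$.
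\end{defn}

The basic example is \emph{Cannon's coding} \cite{Cannon,GH}. Its labels lie in $S$ and its paths spell geodesic words. It has a vertex $*$ from which every vertex can be reached, and $w\mapsto\bar w$ is a bijection from the paths starting at $*$ onto $\Gamma$.

Fix any coding. By the Morse lemma there is $K_0$ such that $(x|y)_o\le K_0$ whenever $x,o,y$ occur in this order among the partial products of a path. Put $K:=K_0+\delta+2$.

Given a large integer $\ell$, we pass to the following higher block graph. Its vertices are the paths $v=v^-v^+$ with $|v^-|=|v^+|=\ell$. Its edges are the paths of length $2\ell+1$, with the label and sign of their middle edge. A path $w$ from $v$ to $v'$ in the new graph is thus a path $v^-w\,v'^+$ in the old one which begins with $v$ and ends with $v'$. Closed paths in the two graphs correspond bijectively, with the same lengths, labels and signs. We call $w$ \emph{long} if $|w|\ge L:=2\ell$. For each vertex $v$ put
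\begin{gather*}
a_v:=\overline{v^+},\qquad b_v:=\bigl(\overline{v^-}\bigr)^{-1},\\
H_v:=\{x:(x|a_v)_e>K\},\qquad W_v:=\{x:|(x|a_v)_e-K|\le1\},\\
O_v^+:=\{y:(e|y)_{a_v}\le K\},\qquad O_v^-:=\{x:(x|e)_{b_v}\le K\}.
\end{gather*}
The set $H_v$ is a half-space with wall $W_v$, and $O_v^\pm$ are the far future and the far past. Note that $a_v\in O_v^+$ and $b_v\in O_v^-$. Since $(b_v|a_v)_e\le K_0$, Lemma \ref{lm:geom}(a) gives
\begin{equation}\label{eq:wall}
(x|a_v)_e\le K+1,\qquad (b_v|x)_e\le K\qquad\text{for }x\in W_v .
\end{equation}

\begin{lemma}\label{lm:walls}
Let $\ell$ be large. Then $O_v^+\subset H_v$ and $O_v^-\cap H_v=\emptyset$. Moreover, if $w$ is a long path from $v$ to $v'$ and $g=\bar w$, then
\[
(b_{v'}|y)_e\le K+1\ \Rightarrow\ gy\in O_v^+,\qquad
(x|a_v)_e\le K+1\ \Rightarrow\ g^{-1}x\in O_{v'}^-.
\]
\end{lemma}
\begin{proof}
If $y\in O_v^+$, then $(y|a_v)_e\ge|a_v|-K>K$. If $x\in O_v^-$, then $(x|b_v)_e\ge|b_v|-K$, so $(x|a_v)_e\le K_0+\delta$ by Lemma \ref{lm:geom}(a).

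The points $e,a_v,gb_{v'},g$ occur in this order along $w$. Suppose $(gb_{v'}|gy)_g\le K+1$. Since $(gb_{v'}|a_v)_g\ge|b_{v'}|-K_0$, the same lemma gives $(a_v|gy)_g\le K+1+\delta$. Hence $(g|gy)_{a_v}\ge c\ell-C$. As $(e|g)_{a_v}\le K_0$, a second application gives $(e|gy)_{a_v}\le K_0+\delta$. The other implication follows by reversing the order of the points.
\end{proof}

\begin{thm}\label{thm:product}
Fix a coding, and let $F$ be $G$ or $Q$. There is $C_0$ such that the following holds for every $\epsilon>0$ and all sufficiently large $\ell$. To each vertex $v$ we can attach a complex Hilbert space $\cH_v$, a vector $u_v$ and a linear functional $r_v$, with $r_v(u_v)=1$ and $\|u_v\|,\|r_v\|\le C_0$. To each long path $w$ from $v$ to $v'$ we can attach an operator $A_w:\cH_{v'}\to\cH_v$, so that
\begin{enumerate}
\item $A_wA_{w'}=A_{ww'}$;
\item $\displaystyle r_v(A_wu_{v'})=F(b_v,\bar wa_{v'})\,\frac{F(a_v)}{F(b_v,a_v)F(a_{v'})}$;
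\item $A_w=c_w(u_v\otimes r_{v'}+E_w)$, where $C_0^{-1}\le c_w/F(\bar w)\le C_0$ and $\|E_w\|\le\epsilon$;
\item the $i$-th singular value of $A_w$ is $O(\exp(-c\,i^\alpha))$ for some $\alpha>0$.
\end{enumerate}
\end{thm}
\begin{proof}
Put $\kappa_v:=F(b_v,e)F(a_v)/F(b_v,a_v)$. By Lemma \ref{lm:ancona}(a), this is bounded above and below independently of $\ell$. We write $g=\bar w$, and $o(1)$ is uniform as $\ell\to\infty$. The first three parts treat $F=G$.

\pfpart{1} We define the operators and prove (a) and (b). Let $\chi_v$ be multiplication by the indicator of $H_v$, and put $J_v:=P\chi_v-\chi_vP$. Then $\|J_v\|\le2$. The kernel of $J_v$ is supported in $W_v\times W_v$, because $x\mapsto(x|a_v)_e$ is $1$-Lipschitz. From $GP=PG=G-I$ we get $GJ_vG=G\chi_v-\chi_vG$, and so
\begin{equation}\label{eq:flux}
(GJ_vG)(x,y)=G(x,y)\qquad\text{for }x\notin H_v,\ y\in H_v .
\end{equation}
Let $\cH_v:=\ell^2(W_v)$, and define
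\[
u_v(x):=\frac{G(x,a_v)}{G(a_v)},\qquad q_v(x):=\frac{G(b_v,x)}{G(b_v,e)},\qquad
r_v(f):=\kappa_v\sum_{x\in W_v}q_v(x)(J_vf)(x).
\]
By \eqref{eq:wall} and Lemma \ref{lm:ancona}(a), we have $u_v(x)\le CG(x,e)$ and $q_v(x)\le CG(e,x)$. As $G$ is bounded on $\ell^2(\Gamma)$, the norms of $u_v,q_v,r_v$ are bounded independently of $\ell$. Equation \eqref{eq:flux} gives $r_v(u_v)=1$.

Let $G_w:\cH_{v'}\to\cH_v$ have kernel $G(x,gy)$, and put $A_w:=G_wJ_{v'}$. Let $w'$ be a long path from $v'$ to $v''$, with label $g'$. For $x\in W_v$ and $y\in W_{v''}$, Lemma \ref{lm:walls} gives $g^{-1}x\notin H_{v'}$ and $g'y\in H_{v'}$. So \eqref{eq:flux} says that $G_wJ_{v'}G_{w'}=G_{ww'}$, which proves (a). In the same way $(A_wu_{v'})(x)=G(x,ga_{v'})/G(a_{v'})$. Since $b_v\notin H_v$ and $ga_{v'}\in H_v$, one more use of \eqref{eq:flux} gives (b).

\pfpart{2} We prove (c). Let $x\in W_v$ and $y\in W_{v'}$. By Lemma \ref{lm:walls}, $gy\in O_v^+$ and $g^{-1}\in O_{v'}^-$. Apply Lemma \ref{lm:ancona}(b) first with $(o,o')=(e,a_v)$ and then with $(o,o')=(b_{v'},e)$. This gives
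\[
G(x,gy)=(1+o(1))\,u_v(x)\,G(g^{-1},y)=(1+o(1))\,G(g)\,u_v(x)\,q_{v'}(y).
\]
Thus $G_w/G(g)-u_v\otimes q_{v'}$ has Hilbert--Schmidt norm $o(1)$. Multiplying by $J_{v'}$ gives (c) with $c_w=G(g)/\kappa_{v'}$.

\pfpart{3} We prove (d). We use the fact that avoiding a large ball on the way is super-exponentially unlikely, which also underlies the proofs of Ancona's inequality in \cite{GL,Gou15}.

For $x,y$ as in Part 2 we have $(a_v|gy)_e\ge|a_v|-K$, hence $(x|gy)_e\le K+1+\delta$. Given $n$, let $B$ be the ball about $e$ of radius $K+2+\delta+\delta\lceil\log_2n\rceil$. Then $|B|\le Cn^{1/\alpha}$ for some $\alpha>0$. By Lemma \ref{lm:geom}(b), each trajectory from $x$ to $gy$ with at most $n$ steps meets $B$. Let $f(x,b)$ be the probability that the walk from $x$ visits $B$ and does so first at $b$. Then
\[
0\le G(x,gy)-\sum_{b\in B}f(x,b)G(b,gy)\le\sum_{i>n}p_i(x,gy).
\]
An entrywise inequality between non-negative kernels passes to their operator norms. By \eqref{eq:kesten}, $G_w$ is therefore within $C\theta^n$ of an operator of rank at most $Cn^{1/\alpha}$. This proves (d).

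\pfpart{4} Finally let $F=Q$. Let $\cH_v$ be the space of complex $d\times d$ matrices, and put
\[
A_wZ:=\rho(g)Z\rho(g)^T,\quad u_v:=\frac{\rho(a_v)\rho(a_v)^T}{Q(a_v)},\quad
r_v(Z):=\kappa_v\frac{\tr\bigl(\rho(b_v^{-1})Z\rho(b_v^{-1})^T\bigr)}{Q(b_v^{-1})}.
\]
Only (c) needs an argument. Let $\mathbf{x}$ be the top left singular vector of $\rho(a_v)$, and $\mathbf{y}$ the top right singular vector of $\rho(b_{v'}^{-1})$. By domination, $u_v=\mathbf{x}\mathbf{x}^T+o(1)$ and $r_{v'}(Z)=\kappa_{v'}\mathbf{y}^TZ\mathbf{y}+o(\|Z\|)$.

Write $g=a_vg'b_{v'}^{-1}$. By Lemma \ref{lm:ancona}(a), $\|\rho(g)\|$ is comparable to the product of the norms of the three factors. Replacing the outer factors by their rank-one parts, we find $\rho(g)=\pm\|\rho(g)\|_2(\mathbf{x}\mathbf{y}^T+o(1))$. This gives (c) with $c_w=Q(g)/\kappa_{v'}$.
\end{proof}

\section{Markovian Transfer Operators in Infinite Dimension}\label{sec:to}

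We now let the operators $A_w$ act projectively, and prove that the resulting transfer operators are nuclear. The use of differential forms goes back to Ruelle \cite{Ruelle}. Nuclear composition operators on infinite-dimensional domains were studied by Mayer \cite{Mayer}; we prove the estimate that we need directly.

Fix a signed coding and a long path $w$ from $v$ to $v'$. For $\xi\in\ker r_{v'}$ with $\|\xi\|<2$, Theorem \ref{thm:product}(c) gives
\begin{equation}\label{eq:proj}
A_w(u_{v'}+\xi)=j_w(\xi)\bigl(u_v+\varphi_w(\xi)\bigr),\qquad \varphi_w(\xi)=T_w\psi_w(\xi)\in\ker r_v,
\end{equation}
where
\[
j_w(\xi):=c_w\bigl(1+r_vE_w(u_{v'}+\xi)\bigr),\quad
\psi_w(\xi):=\frac{c_w(u_{v'}+\xi)}{j_w(\xi)},\quad
T_w:=(I-u_v\otimes r_v)E_w .
\]
We do this for both $G$ and $Q$, with the same $\ell$, and distinguish the two by superscripts. Let $\cK_v:=\ker r_v^G\oplus\ker r_v^Q$, and let $U_v$ be its open unit ball. From now on $\varphi_w,\psi_w,T_w$ denote the direct sums of the two versions.

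Take $\epsilon$ small in terms of $C_0$. On the ball of radius $2$ we then have $|j_w/c_w-1|\le1/2$ in both cases, and $\psi_w$ and $D\psi_w$ are bounded by a constant $M$ depending only on $C_0$. Decreasing $\epsilon$, we get
\begin{equation}\label{eq:small}
M\|T_w\|\le1/2 .
\end{equation}
So $\|\varphi_w\|\le1/2$ and $\|D\varphi_w\|\le1/2$ on that ball. Since $c_w^G\le C_0G(\bar w)$, we may also take $\ell$ so large that $|j_w^G|\le1/2$. The integer $\ell$ is now fixed. Using principal branches, put
\[
\omega_w:=(j_w^G)^s(j_w^Q)^{t/2},\qquad s,t\in\mC .
\]
Theorem \ref{thm:product}(a) gives $\varphi_{ww'}=\varphi_w\circ\varphi_{w'}$ and $\omega_{ww'}=(\omega_w\circ\varphi_{w'})\,\omega_{w'}$. The branches agree because every $j_w$ has argument at most $\pi/6$ in absolute value.

Let $\Lambda_v^+$ and $\Lambda_v^-$ be the even and odd parts of the Hilbert exterior algebra of the dual of $\cK_v$, and let $\Lambda_v^0:=\mC$. For $\sigma\in\{0,+,-\}$, let $\cB_v^\sigma$ be the Banach space of bounded holomorphic functions $U_v\to\Lambda_v^\sigma$. We regard its elements as differential forms, and define
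\[
\cC_w^\sigma:\cB_v^\sigma\to\cB_{v'}^\sigma,\qquad \cC_w^\sigma f:=\omega_w\,\varphi_w^*f .
\]
Then $\|\cC_w^\sigma\|\le\sup|\omega_w|$ and $\cC^\sigma_{w'}\cC^\sigma_w=\cC^\sigma_{ww'}$. As in \cite{WS}, we assemble these into a matrix of operators on $\bigoplus_v\cB_v^\sigma$:
\begin{equation}\label{eq:L}
\cL_m^\sigma:=\sum_{|w|=m}\sgn(w)\,\cC_w^\sigma,\qquad m\ge L .
\end{equation}
These operators are holomorphic in $(s,t)$, and $\cL_m^\sigma\cL_n^\sigma=\cL_{m+n}^\sigma$.

An operator is \emph{nuclear of order zero} if it is a sum of rank-one operators $R_i$ with $\sum_i\|R_i\|^p<\infty$ for every $p>0$. On any Banach space, the eigenvalues of such an operator have sum $\sum_i\tr R_i$, which is called its trace. The sum of their moduli is at most $(\sum_i\|R_i\|^{2/3})^{3/2}$. See \cite[Chapter II]{Groth} and \cite{Konig}; no approximation property is needed.

\begin{thm}\label{thm:nuclear}
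Each $\cC_w^\sigma$, and hence each $\cL_m^\sigma$, is nuclear of order zero. For each $p>0$, the corresponding sum $\sum_i\|R_i\|^p$ is locally bounded in $(s,t)$.
\end{thm}
\begin{proof}
Take a singular value decomposition $T_w=\sum_i\tau_i\langle\cdot,\mathbf{e}_i'\rangle\mathbf{e}_i$. By Theorem \ref{thm:product}(d), $\sum_i\tau_i^p<\infty$ for all $p>0$. We use the coordinates $\xi_i=\langle\xi,\mathbf{e}_i\rangle$ on the closed span of the $\mathbf{e}_i$, which contains the image of $\varphi_w$. The components of $\varphi_w$ are $\varphi_i=\tau_i\langle\psi_w,\mathbf{e}'_i\rangle$.

Let $\beta$ be a finitely supported multi-index. Let $I$ be a finite set of indices, which is empty, of even size or of odd size according to $\sigma$. Write $[f]_{\beta,I}$ for the Taylor coefficient of $\xi^\beta d\xi_I$ in the restriction of $f$ to that span, and put $m_\beta:=\sup_{\|\xi\|<1}|\xi^\beta|$. Cauchy's formula on tori inside the ball, Bessel's inequality and Hadamard's inequality give, in turn,
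\[
|[f]_{\beta,I}|\le\frac{\|f\|}{m_\beta},\qquad
|\varphi^\beta|\le m_\beta\prod_i(M\tau_i)^{\beta_i},\qquad
\|d\varphi_I\|\le\prod_{i\in I}M\tau_i .
\]
So the rank-one operators $R_{\beta,I}f:=[f]_{\beta,I}\,\omega_w\varphi^\beta d\varphi_I$ satisfy, by \eqref{eq:small},
\[
\sum_{\beta,I}\|R_{\beta,I}\|^p\le\sup|\omega_w|^p\prod_i\frac{1+(M\tau_i)^p}{1-(M\tau_i)^p}<\infty .
\]
Let $\pi_n$ be the orthogonal projection onto the span of $\mathbf{e}_1,\dots,\mathbf{e}_n$. The terms $R_{\beta,I}f$ which involve only indices up to $n$ have sum $\omega_w(\pi_n\varphi_w)^*f$. This tends pointwise to $\cC_w^\sigma f$ as $n\to\infty$. Hence $\cC_w^\sigma=\sum R_{\beta,I}$.
\end{proof}

\section{The Trace, the Determinant, and the Zeta Function}\label{sec:det}

With nuclearity in hand we can compute the traces and deduce the first main result. We abbreviate $\Omega(g):=\lambda_\mu(g)^s\lambda_\rho(g)^t$.

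\begin{lemma}\label{lm:trace}
Let $w$ be a long closed path, let $\xi_*$ be the fixed point of $\varphi_w$, and put $Y:=D\varphi_w(\xi_*)$. Then
\[
\tr\cC_w^0=\frac{\Omega(\bar w)}{\det(I-Y)},\qquad
\tr\cC_w^\pm=\Omega(\bar w)\,\frac{\det(I+Y)\pm\det(I-Y)}{2\det(I-Y)} .
\]
In particular $\tr\cC_w^+-\tr\cC_w^-=\Omega(\bar w)$.
\end{lemma}
\begin{proof}
We keep the notation of the last proof. The sum of $\tr R_{\beta,I}$ over indices up to $n$ is the trace of the corresponding operator on an $n$-dimensional ball, with weight $\omega_w$ and map $\pi_n\varphi_w$. Let $\xi^{(n)}$ be the fixed point of this map, and put $Y_n:=\pi_nT_wD\psi_w(\xi^{(n)})$. Ruelle's trace formula \cite{Ruelle} states that this trace is
\[
\omega_w(\xi^{(n)})\,\frac{\tr\Lambda^\sigma Y_n}{\det(I-Y_n)} .
\]
Here $\tr\Lambda^0Y_n=1$ and $2\tr\Lambda^\pm Y_n=\det(I+Y_n)\pm\det(I-Y_n)$. Since $\varphi_w$ is a $\frac12$-contraction, $\|\xi^{(n)}-\xi_*\|\le2\|\pi_n\xi_*-\xi_*\|\to0$. As $T_w$ is of trace class, $Y_n\to Y$ in trace norm. We may therefore pass to the limit.

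It remains to identify $\omega_w(\xi_*)$. For $F=G,Q$, Theorem \ref{thm:product}(b) shows that $j^F_{w^n}(0)$ is a positive constant times $F(b_v,\bar w^na_v)$. Also $j^F_{w^{n+1}}(0)/j^F_{w^n}(0)=j_w^F(\varphi_w^n(0))$ tends to $j_w^F(\xi_*)$. By the Harnack inequality, $j_w^F(\xi_*)=\lim_nF(\bar w^n)^{1/n}$. Hence $\omega_w(\xi_*)=\Omega(\bar w)$.
\end{proof}

\begin{rmk}
In each of the two factors, \eqref{eq:proj} shows that $u_v+\xi_*$ is an eigenvector of $A_w$, with eigenvalue $\lambda_1=j_w(\xi_*)$. Differentiating \eqref{eq:proj} identifies $Y$ with the action of $A_w/\lambda_1$ on the quotient by this eigenvector. Each factor therefore contributes $\prod_{i\ge2}(1-\lambda_i/\lambda_1)$ to $\det(I-Y)$. So the first formula of Lemma \ref{lm:trace} has the form \eqref{eq:classical}, with a product which may now be infinite. The function $\Delta^0$ below is the Bai--Pollicott determinant, with the short cycles left out.
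\end{rmk}

\begin{thm}\label{thm:entire}
For every signed coding and $\sigma\in\{0,+,-\}$, the power series
\[
\Delta^\sigma(z,s,t):=\exp\Bigl(-\sum_{m\ge L}\frac{z^m}{m}\tr\cL_m^\sigma\Bigr)
\]
defines an entire function on $\mC^3$. For fixed $t$ and all large real $s$, we have $\|\cL_L^\sigma\|<1$ and $\Delta^\sigma(1,s,t)\ne0$.
\end{thm}
\begin{proof}
We omit $\sigma$ and first fix $(s,t)$. The generalised eigenspace of $\cL_L$ for a non-zero eigenvalue is finite-dimensional and invariant under all $\cL_m$. On it, $(\cL_{L+1}\cL_L^{-1})^m=\cL_m$ for all $m\ge L$. Since $\cL_m^L=\cL_L^m$, these spaces account for all non-zero eigenvalues of each $\cL_m$. So there is a sequence $(\nu_i)$ such that the non-zero eigenvalues of $\cL_m$ are the $\nu_i^m$, for every $m\ge L$. Consequently
\[
\Delta(z,s,t)=\prod_i(1-z\nu_i)\exp\Bigl(\sum_{m=1}^{L-1}\frac{(z\nu_i)^m}{m}\Bigr).
\]
This Weierstrass product is entire in $z$, with modulus at most $\exp(C|z|^L\sum_i|\nu_i|^L)$. By Theorem \ref{thm:nuclear}, $\sum_i|\nu_i|^L$ is locally bounded in $(s,t)$.

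Only the diagonal blocks of \eqref{eq:L} contribute to its trace, so $\tr\cL_m$ is the sum of $\sgn(w)\tr\cC_w$ over closed paths of length $m$. By Lemma \ref{lm:trace}, the Taylor coefficients of $\Delta$ in $z$ are entire in $(s,t)$. Cauchy's estimates now show that the Taylor series converges locally uniformly on $\mC^3$.

Finally, $|j_w^G|\le1/2$ implies that $\|\cL_L\|\to0$ as $s\to+\infty$. Once $\|\cL_L\|<1$ we have $|\nu_i|<1$ for all $i$, so the product does not vanish at $z=1$.
\end{proof}

\begin{thm}\label{thm:main}
Let $\mu$ be a finitely supported probability measure whose support generates the non-elementary hyperbolic group $\Gamma$ as a semigroup, and let $\rho$ be dominated or trivial.
\begin{enumerate}
\item The series $\eta(s,t)$ converges for $\real s>C(1+|\real t|)$. There it is a quotient of two entire functions on $\mC^2$, and the denominator does not vanish identically on any line $t=\mathrm{const}$.
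\item If $\Gamma$ is torsion-free, the same is true of $\zeta(s,t)$.
\end{enumerate}
In particular $\sum_gG(g)^s$ extends meromorphically to $\mC$, and so does $\prod_{[g]}(1-\lambda_\mu(g)^s)^{-1}$ in the torsion-free case.
\end{thm}
\begin{proof}
We have $G(g)\le C\theta^{|g|}$ and $|\log Q(g)|\le C(1+|g|)$. So $\eta$, and the sums over closed paths below, converge absolutely and locally uniformly in a region of the stated form.

For (a) we use Cannon's coding, with all signs positive and $\sigma=0$. Each $g$ with $|g|\ge L+2\ell$ is uniquely $b_v^{-1}\bar wa_{v'}$, where $w$ is a long path from $v$ to $v'$ and $v^-$ starts at $*$. By Theorem \ref{thm:product}(b),
\[
G(g)^sQ(g)^{t/2}=\alpha_v\,\beta_{v'}\,(\cC_w\mathbf{1})(0),
\]
where $\alpha_v$ and $\beta_{v'}$ are exponentials of linear functions of $(s,t)$. Let $f_0\in\bigoplus_v\cB_v^0$ have component $\alpha_v\mathbf{1}$ if $v^-$ starts at $*$, and $0$ otherwise. Let $\beta$ be the functional $f\mapsto\sum_v\beta_vf_v(0)$. When $\|\cL_L\|<1$, the series $\eta$ is, up to finitely many terms,
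\[
\sum_{m\ge L}\beta(\cL_mf_0)=\beta\bigl((I-\cL_L)^{-1}f_1\bigr),\qquad f_1:=\sum_{m=L}^{2L-1}\cL_mf_0 .
\]
For small $z$, the Fredholm determinants satisfy
\[
\det\bigl(I-z(\cL_L+f_1\otimes\beta)\bigr)=\det(I-z\cL_L)\Bigl(1-z\,\beta\bigl((I-z\cL_L)^{-1}f_1\bigr)\Bigr).
\]
Both determinants are entire in $z$ and locally bounded on $\mC^3$, and their Taylor coefficients are entire in $(s,t)$. As before, they are entire on $\mC^3$. Setting $z=1$ gives the required quotient, with denominator $\det(I-\cL_L)$. This is non-zero for large real $s$, by Theorem \ref{thm:entire}.

For (b), attach to any signed coding the function
\[
Z(s,t):=\exp\sum_{w\text{ closed}}\frac{\sgn(w)}{|w|}\,\Omega(\bar w).
\]
By Lemma \ref{lm:trace}, $Z$ is $\Delta^-(1,s,t)/\Delta^+(1,s,t)$ multiplied by the exponential of the finite sum over $|w|<L$. Now let $Z_1,\dots,Z_{k_0}$ belong to the signed codings of Lemma \ref{lm:count}. We have $\log\zeta=\sum_{[g]}\sum_{m\ge1}\Omega(g^m)/m$, where $g$ is primitive. That lemma shows that this sum converges absolutely, and that
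\[
\zeta=\prod_{k=1}^{k_0}Z_k^{(-1)^{k-1}} .
\]
The result follows from Theorem \ref{thm:entire}.
\end{proof}

\section{The Algorithm}\label{sec:alg}

For computation we do not sum over cycles. Part 3 of the proof of Theorem \ref{thm:product} shows that, for trajectories of length at most $T$, a ball with $T^{O(1)}$ elements can take the place of a wall. This gives an exact product of finite matrices, whose powers we then average. In this section the weights of $\mu$ are rational.

\begin{lemma}\label{lm:incr}
Let $F$ be $G$ or $Q$, and put $e_n:=\mE[\log F(X_n)]$. Then $e_{n+1}-e_n$ equals $-h+O(\theta^n)$ if $F=G$, and $2\gamma+O(\theta^n)$ if $F=Q$.
\end{lemma}
\begin{proof}
Add one more step $g_0$ at the start. By Lemma \ref{lm:ancona}(b) with $(o,o')=(e,X_n)$,
\[
|e_{n+2}-2e_{n+1}+e_n|=\left|\mE\log\frac{F(g_0X_ng_{n+1})F(X_n)}{F(g_0X_n)F(X_ng_{n+1})}\right|\le C\,\mE[\theta^{|X_n|}].
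\]
For small $c$, the probability that $|X_n|\le cn$ is exponentially small, by \eqref{eq:kesten} and the exponential bound on the size of balls. So $e_{n+1}-e_n$ converges exponentially fast, necessarily to $\lim e_n/n$. This limit is $2\gamma$ for $Q$. For $G$ it is $-h$, because the entropy equals the speed in the Green metric \cite{BHM}.
\end{proof}

We say that a function $f$ on geodesic words over $S$ has a \emph{linear form of size $k$} if
\[
f(a_1\cdots a_i)=\mathbf{x}^TM_{a_1}\cdots M_{a_i}\mathbf{y}
\]
for some rational $k\times k$ matrices $M_a$ and rational vectors $\mathbf{x},\mathbf{y}$.

\begin{lemma}\label{lm:finite}
Given $T\ge2$, we can compute in time $T^{O(1)}$ linear forms of size $T^{O(1)}$ for each of the functions $\mu^{*n}$, $n\le T$, and for their sum.
\end{lemma}
\begin{proof}
We work in the ring $\mathbb{Q}[z]/(z^{T+1})$, and put $\bG(x,y):=\sum_np_n(x,y)z^n$. Let $R:=\delta\lceil\log_2T\rceil+\delta+1$, and let $B$ be the ball about $e$ of radius $R$. Balls of radius $O(R)$ have $T^{O(1)}$ elements, and Dehn's algorithm constructs them in polynomial time. The matrix $\bG(B,B)$ is invertible, since it is the identity modulo $z$.

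Decomposing trajectories at their first visit to $oB$, we see that the generating series of that visit, starting from $x$, is the row vector $\bG(x,oB)\bG(B,B)^{-1}$. By Lemma \ref{lm:geom}(b),
\begin{equation}\label{eq:schur}
\bG(x,y)=\bG(x,oB)\,\bG(B,B)^{-1}\,\bG(oB,y)\qquad\text{if }(x|y)_o\le\delta\text{ or }x\in oB .
\end{equation}

We first tabulate $\bG(e,g)$ for $|g|\le3R$. Suppose these values are known modulo $z^m$, as they are for $m=1$. If $|g|=3R+1$, apply \eqref{eq:schur} with $o$ a middle vertex of a geodesic from $e$ to $g$. All distances on the right are at most $3R$, so we obtain $\bG(e,g)$ modulo $z^m$. The identity
\[
\bG(e,g)=\mathbf{1}_{g=e}+z\sum_a\mu(a)\bG(e,a^{-1}g)
\]
then gives the table modulo $z^{m+1}$. The matrix $I-\bG(B,B)^{-1}$ is the generating series of first returns to $B$. Thus all coefficients of the factors in \eqref{eq:schur} are, up to sign, probabilities of events involving at most $T$ steps. They have a common denominator of $O(T)$ bits, so the table takes polynomial time.

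Now let $wg$ be a geodesic word with $|w|=2\delta$. If $x\in B\setminus wB$, then $d_S(x,w)>|x|$, so $(x|e)_w>\delta$. Since $(wg|e)_w=0$, Lemma \ref{lm:geom}(a) gives $(x|wg)_w\le\delta$. So \eqref{eq:schur} applies to every $x\in B$, and
\[
\bG(B,wg)=\mathbf{M}_w\,\bG(B,g),\qquad \mathbf{M}_w:=\bG(B,wB)\,\bG(B,B)^{-1}.
\]
The table determines $\mathbf{M}_w$, as $2R+2\delta\le3R$. Cut a geodesic word $g$ into blocks $w_1,\dots,w_i$ of length $2\delta$ and a shorter remainder $w'$. Then $\bG(e,g)$ is the entry at $e$ of $\mathbf{M}_{w_1}\cdots\mathbf{M}_{w_i}\bG(B,w')$.

To read one letter at a time, we record the unfinished block in the state, which multiplies the size by a constant. Finally we regard the ring as a rational vector space of dimension $T+1$, and extract the required coefficients.
\end{proof}

\begin{thm}\label{thm:alg}
Fix $\Gamma$, $\mu$ and $\rho$ as in Theorem \ref{thm:main}. Assume that $\mu$ has rational weights and that $\rho$ has algebraic entries. There are deterministic algorithms which, given $N$, return rational numbers within $2^{-N}$ of
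\begin{enumerate}
\item the Lyapunov exponent $\gamma$, in $N^{O(1)}$ bit operations;
\item the entropy $h$, in $\exp(O(\sqrt{N\log N}))$ bit operations.
\end{enumerate}
The algorithms and the implied constants depend on $\Gamma,\mu,\rho$.
\end{thm}
\begin{proof}
By Lemma \ref{lm:incr}, it suffices to compute $e_n=\sum_g\mu^{*n}(g)\log F(g)$ with error $O(2^{-N})$, for a given $n=O(N)$ and large $N$. We identify each $g$ with its word in Cannon's coding.

\pfpart{1} We replace $F$ by a function $\tilde F$ with a linear form. For any fixed $C_1$, we can make the relative error at most $2^{-C_1N}$ on all geodesic words of length at most $n$, because $F\ge C^{-n-1}$ on those words. For $F=G$, take $\tilde F:=\sum_{i\le T}\mu^{*i}$ with $T=O(N)$, and use \eqref{eq:kesten}. By Lemma \ref{lm:finite} its form has size $k=N^{O(1)}$. For $F=Q$, round the matrices $\rho(a)$, $a\in S$, to $O(N)$ bits, and let them act by $Z\mapsto\rho(a)Z\rho(a)^T$. This form has size $k=d^2$.

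\pfpart{2} We divide by an approximation with memory $m$. Let $m$ and $j_0$ be integers with $C_2\log N\le m\le N$ and $C_2N/m\le j_0\le N$, where $C_2$ is large. Put $F_m:=\tilde F$ on words of length at most $m$, and otherwise
\[
F_m(a_1\cdots a_i):=\tilde F(a_1\cdots a_m)\prod_{l=m+1}^{i}\frac{\tilde F(a_{l-m}\cdots a_l)}{\tilde F(a_{l-m}\cdots a_{l-1})} .
\]
By Lemma \ref{lm:ancona}(b), the $l$-th quotient is $\tilde F(a_1\cdots a_l)/\tilde F(a_1\cdots a_{l-1})$ times $1+O(\theta^m)$, provided $C_1$ is large. Hence $|1-\tilde F/F_m|\le Cn\theta^m\le\theta^{m/2}$ on words of length at most $n$. It follows that
\[
\log F=\log F_m-\sum_{j=1}^{j_0}\frac1j\bigl(1-\tilde F/F_m\bigr)^j+O(2^{-N}).
\]
So we only need the sums over $g$ of $\mu^{*n}\log F_m$ and of $\mu^{*n}\tilde F^jF_m^{-j}$, for $0\le j\le j_0$.

\pfpart{3} We evaluate these sums. The function $F_m^{-j}$ has a linear form of size $O(|S|^m)$, whose state records the last $m$ letters. The same is true of $\log F_m$ once the logarithms of its factors have been rounded to $O(N)$ bits; here a second copy of each state accumulates the sum. The $j$-th symmetric power of the form for $\tilde F$ is a form for $\tilde F^j$, of size $\binom{k+j-1}{j}$. The indicator of the words of Cannon's coding has a form of constant size, and $\mu^{*n}$ has one of size $N^{O(1)}$.

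Taking tensor products, we write each required sum as
\[
\sum_{i=0}^n\mathbf{x}^T\Bigl(\sum_{a\in S}M_a\Bigr)^i\mathbf{y},
\]
with matrices of size at most
\begin{equation}\label{eq:size}
N^{O(1)}\,|S|^m\min\{(j_0+1)^k,\ k^{j_0}\}.
\end{equation}
Their entries are rational numbers of $N^{O(1)}$ bits. Constructing the matrices and evaluating the sum exactly takes time polynomial in \eqref{eq:size}.

For $F=Q$, take $m=\lceil C_2\log N\rceil$ and $j_0=N$. Since $k$ is constant, \eqref{eq:size} is polynomial in $N$. For $F=G$, take $m=\lceil\sqrt{N\log N}\rceil$ and $j_0=\lceil C_2N/m\rceil$. Then the logarithm of \eqref{eq:size} is $O(m+j_0\log N)=O(\sqrt{N\log N})$.
\end{proof}

\begin{cor}\label{cor:dim}
Fix a non-elementary convex cocompact group $\Gamma\subset O(k,1)$ of isometries of $\mathbb{H}^k$, $k\ge2$, with algebraic entries. Fix a finitely supported $\mu$ with rational weights whose support generates $\Gamma$ as a semigroup. Then $N$ digits of the Hausdorff dimension of the harmonic measure can be computed in time $\exp(O(\sqrt{N\log N}))$.
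\end{cor}
\begin{proof}
If $g$ moves the base point a distance $r$, its first two singular values are $e^r$ and $1$. Convex cocompactness gives $r\ge c|g|-C$. So the inclusion is dominated, and $\gamma>0$ is the drift. The dimension is $h/\gamma$ by \cite{Tanaka}.
\end{proof}

\begin{rmk}
Theorem \ref{thm:alg}(a) also holds when, as in \cite{WS}, the steps form a Markov chain. Assume that it is a stationary chain on $\supp\mu$ with a positive rational transition matrix. Lemma \ref{lm:finite} applies to the chain $(X_n,g_n)$, with $B\times\supp\mu$ in place of $B$. For $F=Q$, Lemma \ref{lm:incr} uses only stationarity and the bound $\sup_g\mP(X_n=g)\le C\theta^n$. To obtain this bound, condition on every $(m_0+1)$-th step. The products of the blocks in between are then independent, with laws at least $c\mu^{*m_0}$. Their convolution operators have norm at most $1-c+c\|P^{m_0}\|<1$.
\end{rmk}

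\begin{rmk}
We have not made the constants of Lemma \ref{lm:ancona} explicit, which a certified implementation would require. The question of \cite{WS} for arbitrary invertible matrices is also not settled here, since we use both the hyperbolicity of $\Gamma$ and the domination of $\rho$. In another direction, Theorem \ref{thm:main} gives a meaning to the orders of $\eta(s,0)$ and $\zeta(s,0)$ at $s=0$. In view of \cite{DR}, one may ask whether they have a topological interpretation.
\end{rmk}

\section{Counting Lemma}\label{sec:count}

It remains to prove the formula used for $\zeta$. The signs follow Manning's method for counting periodic points \cite{Manning}, and the finiteness in Part 1 below is an argument of Delzant \cite{Delzant}. The additional point is that a group element may permute several parallel geodesics, so these have to be advanced by a common rule which treats them symmetrically.

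Recall that in a torsion-free hyperbolic group each $g\ne e$ is uniquely $g_0^m$, with $g_0$ primitive and $m\ge1$, and that its centraliser is $\langle g_0\rangle$. We denote its repelling and attracting fixed points by $g^-$ and $g^+$. Closed paths have positive length and a marked initial vertex.

\begin{lemma}[Counting Lemma]\label{lm:count}
Let $\Gamma$ be torsion-free. There are signed codings $\cG_1,\dots,\cG_{k_0}$ whose closed paths have non-trivial labels, and such that for every primitive $g_0$ and every $m\ge1$,
\[
\sum_{k=1}^{k_0}(-1)^{k-1}\sum_{\substack{w\text{ closed in }\cG_k\\ \bar w\text{ conjugate to }g_0^m}}\frac{\sgn(w)}{|w|}=\frac1m .
\]
\end{lemma}
\begin{proof}
\pfpart{1} We start with the geodesics. Let $V$ be the vertex set of Cannon's coding. Lift the coding to a graph on $\Gamma\times V$, with an edge from $(x,q)$ to $(xa,q')$ for each edge from $q$ to $q'$ labelled $a$. Distances are always measured after projection to $\Gamma$. There is at most one directed path between two lifted vertices, since otherwise two paths from $*$ would have the same label.

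A \emph{line} is a bi-infinite directed path in the lifted graph, up to a shift of its parameter. It projects to a geodesic. Any two distinct boundary points $\xi^-,\xi^+$ are joined by a line. Indeed, take $x_n\to\xi^-$ and $y_n\to\xi^+$, and lift the path from $*$ labelled $x_n^{-1}y_n$ so that it starts over $x_n$. These lifts meet a fixed finite set, and a subsequence converges to a line.

By hyperbolicity there is $D_0$ such that lines with the same endpoints can be parametrised \emph{synchronously}, meaning that $d_S(c(i),c'(i))\le D_0$ for any two of them and all $i$. Finitely many distinct such lines have distinct pairs $(c(-i),c(i))$ for large $i$. So there are at most $k_0$ lines with given endpoints, for a constant $k_0$.

A \emph{bundle} is a non-empty set of lines with the same ordered pair of endpoints, no two of which share a vertex. If $g\ne e$, some positive power of $g$ preserves every line from $g^-$ to $g^+$. Two of these lines which share a vertex then share its orbit under that power, and so coincide. Thus every non-empty set of lines from $g^-$ to $g^+$ is a bundle.

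\pfpart{2} We define the rule for advancing a bundle $\Phi$ of $k$ lines. For a vertex $y$ on one of its lines and $c\in\Phi$, let $i_c(y)$ be the least $i$ which minimises $d_S(y,c(i))$. Put
\[
\hgt(y):=\sum_{c\in\Phi}i_c(y).
\]
A change of parametrisations adds a constant to this height. In a synchronous parametrisation, every minimiser for $y=c'(i)$ is within $2D_0$ of $i$. Therefore
\begin{equation}\label{eq:height}
|\hgt(c'(i))-ki|\le2kD_0 .
\end{equation}

For $n\in\mathbb{Z}$, mark on each line its first vertex of height at least $n$. We call the marked set a \emph{front}. By \eqref{eq:height}, its vertices have parameters within $2D_0+1$ of $n/k$. Letting $n$ increase and discarding repetitions, we get a bi-infinite sequence of fronts which depends only on $\Phi$. Put $D_1:=5D_0+3$. Each front has diameter at most $D_1$. From one front to the next, each vertex advances by between $0$ and $D_1$ edges, and at least one vertex moves.

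A \emph{section} of $\Phi$ is any choice of one vertex on each line, with diameter at most $D_1$. Its \emph{window} is the set of $k$ segments which extend $R$ edges on either side of these vertices, where $R$ is fixed and large in terms of $D_0$. The window determines the differences of heights among the vertices at most $R/2$ edges from the section, since it contains all the relevant minimisers.

Let $n$ be the least height on the section. By \eqref{eq:height}, the vertices more than $R/2$ edges behind it have height less than $n$. The section is a front exactly when all vertices behind it have height less than $n$. In that case the next front consists of the first vertices of height greater than $n$. We conclude that
\begin{equation}\label{eq:local}
\text{the window determines whether a section is a front and, if so, the next front.}
\end{equation}

\pfpart{3} We construct the codings. As $\Gamma$ is torsion-free, it acts freely on windows, and there are finitely many orbits. The vertices of $\cG_k$ are representatives of the orbits of windows of fronts of bundles with $k$ lines. We draw an edge labelled $a$ from $U$ to $U'$ if $U$ and $aU'$ are the windows of consecutive fronts of some bundle. The centre of each segment of $aU'$ lies on exactly one segment of $U$. After numbering the segments of each representative, this gives a permutation, whose sign we attach to the edge.

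A bundle with a distinguished front determines a bi-infinite path in $\cG_k$. We claim that this is a bijection, modulo the action of $\Gamma$.

Take a bi-infinite path with vertices $U_i$, and let $x_i$ be the partial products of its labels, with $x_0=e$. Each segment of $x_{i+1}U_{i+1}$ is obtained by sliding a segment of $x_iU_i$ forward by at most $D_1$ edges. So the segments fit together into $k$ directed paths. These are geodesics, their centres stay within $D_1$ of each other, and some centre moves at every step. Hence they are all bi-infinite, with the same endpoints.

A vertex common to two of them would be within $D_1$ edges of the centre of one at some step. It would then be within $2D_1$ edges of the centre of the other, although the segments of a window are disjoint. So the paths form a bundle. By \eqref{eq:local}, the $x_iU_i$ are the windows of its consecutive fronts. It is the only such bundle, because these windows cover its lines. This proves the claim.

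Every vertex of $\cG_k$ has an incoming and an outgoing edge, so every finite path extends to a bi-infinite one. In $n$ steps some centre advances at least $n/k$ edges, and $x_i$ stays at bounded distance from the centres. Thus $|x_n|\ge n/k-C$, and $\cG_k$ is a coding.

By the claim, closed paths $w$ of length $n$ correspond to $\Gamma$-orbits of triples $(\Phi,\mathsf{T},g)$. Here $\mathsf{T}$ is a front of $\Phi$, and $g$ preserves $\Phi$ and moves $\mathsf{T}$ forward by $n$ fronts. In particular $g\ne e$, and $\Phi$ runs from $g^-$ to $g^+$. The label $\bar w$ is conjugate to $g$, and $\sgn(w)$ is the sign $\sgn(g|_\Phi)$ of the permutation which $g$ induces on $\Phi$.

\pfpart{4} Finally we count. Fix $g=g_0^m$. The closed paths with label conjugate to $g$ correspond to the $\langle g_0\rangle$-orbits of pairs $(\Phi,\mathsf{T})$, where $\Phi$ is a non-empty $g$-invariant set of lines from $g^-$ to $g^+$.

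Suppose the orbit of $\Phi$ has $j$ elements, and $g_0^j$ shifts the fronts of $\Phi$ by $n_0$. This orbit gives $n_0$ closed paths, each of length $n_0m/j$. Their total contribution to the inner sum is $j\sgn(g|_\Phi)/m$, which is $\sgn(g|_\Phi)/m$ for each member of the orbit. The left-hand side of the lemma is therefore
\[
\frac1m\sum_{\Phi\ne\emptyset,\ g\Phi=\Phi}(-1)^{|\Phi|-1}\sgn(g|_\Phi).
\]
Let $g$ have $r$ cycles on the lines from $g^-$ to $g^+$. By Part 1, $r\ge1$. An invariant set made of $i$ cycles contributes $(-1)^{i-1}$, so the last sum is $\sum_{i=1}^r\binom ri(-1)^{i-1}=1$.
\end{proof}

\end{document}
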